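# Off-Policy Exploitability-Evaluation at the Minimax Rate in Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation (OPE) asks what can be learned about new policies from data logged under other ones. In two-player zero-sum Markov games, a natural quantity to evaluate is exploitability. Abe and Kaneko estimated it from $n$ trajectories with an error of order $\sqrt{S/n}$, where $S$ is the number of states. We show that, for every fixed horizon $T\ge2$ and fixed action sets, the minimax error is of order $\min\{1,\sqrt{CS/(n\log S)}\}$, where $C$ is a unilateral overlap constant. The upper bound holds for every $n$, with unknown dynamics, unknown behavior policies, and no assumptions on nuisance estimators. In particular, exploitability can be estimated consistently when most states never appear in the data. We also show that the doubly robust estimators miss this rate, and that no estimator attains it for arbitrary policy classes. Finally, we apply the estimator to policy profile selection.

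## 1 Introduction

OPE assesses a policy from historical data, without deploying it. In a two-player zero-sum Markov game (TZMG) the opponent may adapt, so Abe and Kaneko [1] proposed to evaluate the exploitability of a policy profile. They maximize doubly robust (DR) [10] or double reinforcement learning (DRL) [12] value estimates over a policy class $\Pi$. Their main results (Theorems 4 and 5 of [1]) bound the error by a multiple of
$$\big(\kappa(\Pi)+\sqrt{\log(1/\delta)}\big)\sqrt{\Upsilon^*/n},\tag{1}$$
where $\kappa$ is an entropy integral and $\Upsilon^*$ is a second moment. The bound requires sufficiently large $n$ and convergence rates for the nuisance estimators. The true exploitability is a maximum over all deterministic policies, for which $\kappa$ is of order $\sqrt S$.

Later work on uniform OPE [23] and on offline equilibrium learning [7, 22] gave finite-sample guarantees and sharp horizon dependence. These tabular guarantees also need a number of trajectories at least linear in $S$, as is unavoidable for those two tasks.

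In this study, we show that exploitability can be evaluated with less data, and we determine how much less. Our estimator has mean absolute error at most
$$R_{\max}\,d^{O(T)}\sqrt{\frac{CS}{n\log S}}$$
for every $n$, where $d$ is the number of joint actions. A lower bound matches this in $n$, $S$ and $C$. For fixed $T\geq 2$ and $d$, the sample complexity is therefore $\Theta\big(CS/(\epsilon^2\log S)\big)$.

A logarithmic gain of this kind is known for sums of low-dimensional functions, such as the $L_1$ distance between two distributions [11, 19]. A best-response value is not such a sum. It nests $T$ maxima and $T$ expectations under unknown kernels, and the value of one state may depend on all later states. We handle this with a multilevel scheme whose randomized steps carry signed weights. To our knowledge, the resulting rate is new even for the optimal value of a two-step Markov decision process.

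The improvement concerns the worst-case rate at fixed $T$ and $d$. Our constant is exponential in $T$, and our bound does not adapt to a small $\Upsilon^*$. It covers policy classes that constrain each state separately, which include the whole policy sets. We prove that some such restriction is necessary.

## 2 Preliminary

### 2.1 Two-Player Zero-Sum Markov Game

A TZMG consists of a finite state space $\mathcal S$, finite action sets $\mathcal A_1,\mathcal A_2$, a horizon $T$, an initial distribution $P_I$, transition and reward kernels, and a discount factor $\gamma\in[0,1]$. We write $a=(a^1,a^2)$ for a joint action, $S=|\mathcal S|\ge2$, and $d=|\mathcal A_1||\mathcal A_2|\ge2$.

Let $\Omega_i$ be the set of Markov policies of player $i$. A profile $\pi=(\pi_1,\pi_2)$ has values
$$v_1(\pi)=-v_2(\pi)=\mathbb E_\pi\sum_{t=1}^T\gamma^{t-1}r_t .$$
Its state-action distribution at step $t$ is denoted by $p_t^\pi(s,a)$.

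### 2.2 Nash Equilibrium and Exploitability

For classes $\Pi_i\subset\Omega_i$, the exploitability of a target profile $\pi^e$ is
$$v^{\exp}_\Pi(\pi^e)=\max_{\pi_1\in\Pi_1}v_1(\pi_1,\pi_2^e)+\max_{\pi_2\in\Pi_2}v_2(\pi_1^e,\pi_2).$$
When $\Pi_i=\Omega_i$, we write $v^{\exp}(\pi^e)$. This number is nonnegative and vanishes exactly at Nash equilibria.

## 3 Off-Policy Evaluation in Two-Player Zero-Sum Markov Games

The historical data $\mathcal D$ consist of $n$ independent trajectories of an unknown behavior profile $\pi^b$. The estimator knows $\pi^e$, $\Pi_1$, $\Pi_2$, $\gamma$, and the two constants in the following assumption.

**Assumption 1.** We have $|r_t|\le R_{\max}$. Moreover, $p_t^\pi(s,a)\le C\,p_t^{\pi^b}(s,a)$ for all $t,s,a$ and all $\pi\in(\Pi_1\times\{\pi_2^e\})\cup(\{\pi_1^e\}\times\Pi_2)$.

**Assumption 2.** Each class is rectangular: $\Pi_i=\prod_{t,s}\Pi_{i,t}(s)$ for nonempty compact sets $\Pi_{i,t}(s)$ of mixed actions.

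Assumption 1 is the unilateral condition of Cui and Du [7], centered at $\pi^e$. The per-step bound $C_0$ on policy ratios assumed in [1] implies it with $C=C_0^T$.

### 3.1 Notation

The letter $c$ denotes a large universal constant that may change from line to line. Numbered constants are universal and fixed, and $\asymp$ means equality up to universal factors. For a distribution $P$, we write $Pf$ for the mean of $f$ and $\|f\|_P=(Pf^2)^{1/2}$.

By symmetry, we describe everything for the first maximum in $v^{\exp}_\Pi$. Replace $r_t$ by $(1+\gamma^{t-1}r_t/R_{\max})/(2T)\in[0,1/T]$. A *cell* is a triple $u=(t,s,a)$. Let $p(u)=p_t^{\pi^b}(s,a)$, and let $P_u$ be the law of the rescaled reward and next state $(r,s')$. Define
$$\Phi_{t,s}(q)=\max_{\sigma\in\Pi_{1,t}(s)}\sum_a\sigma(a^1)\pi^e_{2,t}(a^2|s)\,q_a,\qquad w(u)=\pi^e_{2,t}(a^2|s)\max_{\sigma\in\Pi_{1,t}(s)}\sigma(a^1).$$
Set $V_{T+1}=0$, $Q(u)=P_u(r+V_{t+1})$, $V_t(s)=\Phi_{t,s}(Q(t,s,\cdot))$, and $V=P_IV_1\in[0,1]$. Under Assumption 2, dynamic programming gives
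$$\max_{\pi_1\in\Pi_1}v_1(\pi_1,\pi_2^e)=TR_{\max}(2V-1).\tag{2}$$

## 4 Off-Policy Value Estimators

This section builds an estimator for a single $Q$-value.

### 4.1 Signed Procedures

A *signed procedure* is a randomized algorithm that returns an output $Y$ and a real weight $W$. It has *cost* at most $L$ if $|W|\le e^L$ always. It is *proper* if $B\mapsto\mathbb E[W\mathbf 1\{Y\in B\}]$ is a probability measure. We call this measure the *virtual law* of $Y$, and we write $\mathbb E^*$ and $\|\cdot\|_q^*$ for expectations and norms under it. An ordinary algorithm is proper, with $W=1$.

When procedures are combined, we multiply their weights, so their costs add. Fubini's theorem gives two rules.

- A proper procedure may be followed by another proper procedure that uses fresh data and is chosen according to the first output. The two outputs then have the usual two-stage law as their virtual law.
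- Outputs of independent proper procedures may serve as samples for another procedure. Its virtual law is then the same as on genuine samples from their virtual laws.

Virtual laws can be much more concentrated than the laws of ordinary estimators.

**Lemma 1.** *For every integer $b\ge1$, there are proper procedures with the following guarantees on i.i.d. copies of a bounded variable $X$ with unknown law.*

*(a) For $X\in[0,1]$ with mean $x$, $\mathrm{Est}_b$ uses $4b$ samples, has cost $cb$, and returns $\hat x\in[0,1]$ with $\|\sqrt{\hat x}-\sqrt x\|_6^*\le c/b$. Consequently, $\|\hat x-x\|_2^*\le c(\sqrt x/b+1/b^2)$.*

*(b) Let $X\sim xP+(1-x)\delta_\bot$, where $\bot$ is a failure symbol. $\mathrm{Amp}_b$ uses $4b$ samples, has cost $cb$, and returns one of its samples. The virtual law is $hP+(1-h)\delta_\bot$ with $h\ge\min(1,b^2x)/c$.*

*(c) For real $X$, $\mathrm{Mean}_b$ uses $cb^3$ samples, has cost $cb^3$, and returns $\hat\mu$ with $\|\hat\mu-\mathbb EX\|_2^*\le c(\mathbb EX^2)^{1/2}/b^2$.*

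*(d) For $X\in[0,1]$ and any $N\ge8b$, $\mathrm{Sharp}_b$ uses $N$ samples, has cost $cb$, and returns $\hat\mu$ with $\|\hat\mu-\mathbb EX\|_2^*\le c/\sqrt{bN}$.*

The proof is in Appendix B.1. Part (d) shows where the logarithm comes from: weights bounded by a small power of $S$ make $N$ samples act like $N\log S$. The difficulty is that costs add over all the states on which a value depends.

### 4.2 Multilevel Estimator of a Q-Value

Let $y_0,\dots,y_j$ be increasingly accurate approximations of the next value function. The function $y_0$ will be free to read, and the others will be increasingly costly. The next estimator reads the costly ones only rarely.

**Lemma 2.** *Let $j\ge1$ and $\alpha=1024^j$. Suppose that we observe a $\mathrm{Poi}(\lambda)$ number of i.i.d. draws $(r,s')\sim P$, and that $r+y_i(s')\in[0,1]$ for $0\le i\le j$. There is a proper procedure, not depending on $\lambda$ or $P$, with the following properties.*

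*(i) Its cost is at most $c\alpha$. For $0\le k<j$, it reads at most $c\,512^k$ values of $y_{j-k}$.*

*(ii) It reads $y_1,\dots,y_j$ only on a random set $\mathcal L$ of states that does not depend on the $y_i$. Under the ordinary probability, $\Pr(s'\in\mathcal L)\le c\alpha P(s')$.*

*(iii) Its output satisfies*
$$\|\hat Q-P(r+y_j)\|_2^*\le \frac{c}{\sqrt{\alpha\lambda}}+c\Sigma,\qquad \Sigma=\sum_{k=0}^{j-1}64^{-k}\|y_{j-k}-y_{j-k-1}\|_P .$$

The proof is in Appendix B.2. The bound is useful even for $1/\alpha\ll\lambda\ll1$, when the sample is usually empty.

## 5 Off-Policy Exploitability Estimators

Fix a large constant $c_0$. Let $J$ be the largest integer $J\ge1$ with $d^{c_0T}1024^J\le\log S$, and let $J=0$ if there is none. Put
$$m=\lfloor n/(10T)\rfloor,\qquad G=\lceil S^{1/10}\rceil,\qquad \Delta=\sqrt{CS/m},\qquad \tau=2^{6J}\Delta .$$
We write $[\,\cdot\,]_\tau$ for clipping to $[-\tau,\tau]$, and we set $Y_{T+1,j}=0$ for all $j$.

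**Algorithm 1 (signed multilevel estimator of $V$).**

1. Take disjoint folds of $\mathcal D$ with independent sizes. Fold $\mathcal D_{t,j}$ has size $\mathrm{Poi}(2^{j-J}m)$, for $1\le t\le T$ and $0\le j\le J$, and only its step-$t$ transitions are used. Fold $\mathcal D'$ has size $\mathrm{Poi}(m)$. A last fold supplies $m$ initial states $s^1,\dots,s^m$. If $m=0$ or the data run out, return $0$.
2. For $t=T,\dots,1$, let $\hat Q_0(u)$ be the average of $r+Y_{t+1,0}(s')$ over the transitions from $u$ in $\mathcal D_{t,0}$, or $0$ if there are none. Set $Y_{t,0}(s)=\Phi_{t,s}(\hat Q_0(t,s,\cdot))$.
3. Call a cell *frequent* if it occurs at least $\theta=m/(C\sqrt S)$ times in $\mathcal D'$. At levels $j\ge1$, assign each transition of a frequent cell to one of $G$ runs, independently and uniformly. The transitions of the other cells are shared by all runs.
4. If $J\ge1$, let each run $g=1,\dots,G$ evaluate the node $(1,s^g,J)$. A *node* $(t,s,j)$ with $j\ge1$ is evaluated as follows.
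   - For each cell $u=(t,s,a)$ with $w(u)\ge2^{-11J}$, obtain $\hat Q_j(u)$ from Lemma 2. Use the run's transitions from $u$ in $\mathcal D_{t,j}$ and the functions $y_i=Y_{t+1,i}$. Clip the result to $[0,(T-t+1)/T]$.
   - For the other cells, use $\hat Q_0(u)$.
   - Apply $\Phi_{t,s}$ to obtain $Y_{t,j}(s)$.

   A node is evaluated when its value is first read, and the value is stored for the rest of that run. Let $Y^g$ be the value of the root, and let $W_g$ be the product of all weights produced in the run.
5. Return the following number, clipped to $[0,1]$, omitting the second sum if $J=0$:
$$\hat V=\frac1m\sum_{i=1}^mY_{1,0}(s^i)+\frac1G\sum_{g=1}^GW_g\,\big[Y^g-Y_{1,0}(s^g)\big]_\tau .$$

We define $\hat v^{\exp}$ by running Algorithm 1 for each player, rescaling by (2), and adding the two results.

**Theorem 1 (Estimation error bound).** *Under Assumptions 1 and 2, for every $n\ge1$,*
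$$\mathbb E\big|\hat v^{\exp}-v^{\exp}_\Pi(\pi^e)\big|\le R_{\max}\,d^{cT}\sqrt{\frac{CS}{n\log S}} .$$
*The same bound holds for each of the two best-response values. For $\delta\le1/2$, the median of the estimates from $\lceil8\log(1/\delta)\rceil$ equal parts of $\mathcal D$ has error at most $R_{\max}d^{cT}\sqrt{CS\log(1/\delta)/(n\log S)}$ with probability at least $1-\delta$.*

In the next two theorems, $T\ge2$, $|\mathcal A_1|\ge2$, $C\ge d^2$, and $S$ exceeds a universal constant. Infima range over all estimators. Suprema range over all games and behavior profiles satisfying Assumption 1.

**Theorem 2 (Minimax lower bound).** *Let $\Pi_i=\Omega_i$. There is a target profile such that, for every $n\ge1$,*
$$\inf_{\hat v}\sup\ \mathbb E|\hat v-v^{\exp}(\pi^e)|\ge\frac{\gamma R_{\max}}c\min\Big\{1,\sqrt{\frac{CS}{dn\log S}}\Big\}.$$

For fixed $T$, $d$, $C$ and $\gamma>0$, uniformly consistent evaluation is therefore possible if and only if $n\log S/S\to\infty$. This allows $n=o(S)$.

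The next theorem shows that a new estimator is needed to reach this rate, and that Assumption 2 cannot be dropped.

**Theorem 3 (Sharpness of the rate $\sqrt{S/n}$).** *Take the target profile of Theorem 2.*

*(a) Let $\Pi_i=\Omega_i$. In some game satisfying Assumption 1, the DR and DRL exploitability estimators of [1], given the exact nuisance functions, satisfy*
$$\lim_{n\to\infty}\sqrt n\,\mathbb E|\hat v-v^{\exp}(\pi^e)|=\gamma R_{\max}\sqrt{C(S-2)/(2\pi)} .$$

*(b) Let $\Pi_2=\{\pi_2^e\}$. For every $n$, there is a class $\Pi_1$ of at most $e^S$ deterministic policies such that*
$$\inf_{\hat v}\sup\ \mathbb E|\hat v-v_\Pi^{\exp}(\pi^e)|\ge\frac{\gamma R_{\max}}c\min\Big\{1,\sqrt{\frac{CS}{dn}}\Big\}.$$

Thus the order of (1) cannot be improved for general classes. Exploitability against all policies is strictly easier to evaluate than exploitability against some subsets of them. The proofs of these theorems are in Appendix A.

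**Proof sketch of Theorem 1.** We may assume that $m\ge C\sqrt S$ and that the data do not run out. Let $\mathcal F$ denote $\mathcal D'$ together with the level-0 folds. Given $\mathcal F$, define the *virtual field* $(Y_{t,j}(s))$ backward in $t$. Conditionally on the values at step $t+1$, draw the values of all nodes at step $t$ independently from their virtual laws. The argument has three parts.

**Simulation of the virtual field:** A run visits few nodes, but its root has the same virtual law as if every node had been evaluated.

**Lemma 3.** *Let $J\ge1$. Given $\mathcal F$ and $s^g=s$, run $g$ is proper, and the virtual law of $Y^g$ is the law of $Y_{1,J}(s)$ in the virtual field. Moreover, $|W_g|\le S^{1/100}$.*

**Accuracy of the virtual field:** Each level reduces the error bound by a fixed factor.

**Lemma 4.** *Let $\mathbf E$ average over $\mathcal F$, the virtual field, and $s\sim P_I$. For $0\le j\le J$,*
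$$\mathbf E\,(Y_{1,j}(s)-V_1(s))^2\le d^{cT}\,2^{J-11j}\Delta^2 .$$

These lemmas rest on two convergent series: $\sum_k(512/1024)^k$ for the cost, and $\sum_k(2^{11/2}/64)^k$ for the error. The second would diverge if $\mathrm{Mean}$ were replaced by an ordinary average. Because both converge, no power of $\log\log S$ is lost.

**Independence of the runs:** The runs share data, but they rarely open the same shared cell.

**Lemma 5.** *Let $J\ge1$. The $G$ runs can be coupled with $G$ copies of a single run that are independent given $\mathcal F$, so that the two families differ with probability at most $cS^{-1/4}$.*

Averaging the runs therefore removes the fluctuation caused by the weights. The remaining error is $d^{cT}2^{-5J}\Delta$, which has the claimed order. Lemmas 3–5 are proved in Appendices B.3–B.5.

## 6 Best Evaluation Policy Profile Selection

Suppose that we must choose from a finite list $\mathcal P$ of profiles, while the opponents may deviate within $\Pi_1$ and $\Pi_2$. These classes may be the whole policy sets. Let $\hat\pi\in\mathcal P$ minimize the median estimator of Theorem 1 with confidence parameter $\delta/|\mathcal P|$, where $\delta\le1/2$.

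**Theorem 4 (Exploitability bound of $\hat\pi$).** *Suppose that Assumption 2 holds and that Assumption 1 holds for every target in $\mathcal P$. With probability at least $1-\delta$,*
$$v^{\exp}_\Pi(\hat\pi)-\min_{\pi\in\mathcal P}v^{\exp}_\Pi(\pi)\le R_{\max}\,d^{cT}\sqrt{\frac{CS\log(|\mathcal P|/\delta)}{n\log S}} .$$

*Proof.* The left side is at most twice the largest estimation error on $\mathcal P$. Apply Theorem 1 and a union bound. ∎

For fixed $T$, $d$ and $C$, a nearly best profile among $S^{o(1)}$ candidates can thus be selected from $o(S)$ trajectories.

## 7 Related Work

The problem and the bound (1) are due to Abe and Kaneko [1]. For Markov decision processes, Yin, Bai and Wang [23] evaluate all nearly empirically optimal policies with $\tilde O(T^3/(d_m\epsilon^2))$ episodes. Here $d_m$ is the smallest behavior occupancy, which is at most $1/S$ when all states are reachable. They also prove a lower bound of this order for uniform evaluation. Offline learning in Markov games has been studied in the tabular case [7, 22], with function approximation [24], and with KL regularization [6]. These works return policies, whereas we estimate one number. Their horizon dependence is better than ours.

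Kong, Valiant and Brunskill [14] showed that, in certain linear contextual bandits, the optimal value can be estimated from a sublinear number of samples. The closest precedent for our rate is the $L_1$ distance, studied by Valiant and Valiant [19] and by Jiao, Han and Weissman [11]. That functional corresponds to a single binary decision. Our lower bound embeds it in a game and uses the moment-matching method of [5, 11, 15, 20]. We include a proof because we need all $n$. Theorem 3(b) uses the soft-covering idea of Wyner [21].

Several ingredients of the upper bound come from other areas. Lemma 1(a) and (b) are classical signed versions of quantum amplitude estimation and amplification [4], built from Jackson kernels. The use of a quantile before truncation in Lemma 1(c) follows Hamoudi [9]. Sampling with signed weights is known as quasiprobability simulation [17].

The telescoping over levels is multilevel Monte Carlo [8]. It has been combined with quantum mean estimation in [2, 3], and Sun, Wang and Blanchet [18] did so for nested expectations of fixed depth. Those algorithms call a quantum simulator and have logarithmic overheads. Local and lazy evaluation appear in [13, 16]. Our contribution is a scheme that runs on a fixed classical data set, tolerates unknown and very small visitation rates, and loses only a constant factor per step.

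## 8 Conclusion

We determined the minimax rate of off-policy exploitability evaluation for a fixed horizon and fixed action sets. It improves on the rate of the DR and DRL estimators by a factor $\sqrt{\log S}$, and this gain is unavailable for general policy classes. Our constants are very large, so the result concerns rates and does not yet give a practical method. It remains open whether the gain can be combined with polynomial horizon dependence or with adaptation to $\Upsilon^*$.

## References

1. K. Abe and Y. Kaneko. Off-policy exploitability-evaluation in two-player zero-sum Markov games. AAMAS, 2021. arXiv:2007.02141.
2. D. An, N. Linden, J.-P. Liu, A. Montanaro, C. Shao, and J. Wang. Quantum-accelerated multilevel Monte Carlo methods for stochastic differential equations in mathematical finance. arXiv:2012.06283.
3. J. Blanchet, Y. Hamoudi, M. Szegedy, and G. Wang. Quantum speedup of non-linear Monte Carlo problems. arXiv:2502.05094.
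4. G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 2002.
5. T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
6. C. Chen, Y. Zhang, X. Liu, Z. Xie, S. D. Liu, and N. Jiang. Offline two-player zero-sum Markov games with KL regularization. arXiv:2605.13025.
7. Q. Cui and S. Du. When are offline two-player zero-sum Markov games solvable? NeurIPS, 2022.
8. M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.
9. Y. Hamoudi. Quantum sub-Gaussian mean estimator. ESA, 2021.
10. N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.
11. J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. IEEE Trans. Inf. Theory, 2018.
12. N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. JMLR, 2020.
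13. M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Mach. Learn., 2002.
14. W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. arXiv:1912.06111.
15. O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields, 1999.
16. H. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. FOCS, 2008.
17. H. Pashayan, J. Wallman, and S. Bartlett. Estimating outcome probabilities of quantum circuits using quasiprobabilities. arXiv:1503.07525.
18. Y. Sun, G. Wang, and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.
19. G. Valiant and P. Valiant. The power of linear estimators. FOCS, 2011.
20. Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.
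21. A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.
22. Y. Yan, G. Li, Y. Chen, and J. Fan. Model-based reinforcement learning for offline zero-sum Markov games. arXiv:2206.04044.
23. M. Yin, Y. Bai, and Y.-X. Wang. Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. arXiv:2007.03760.
24. Y. Zhang, Y. Bai, and N. Jiang. Offline learning in Markov games with general function approximation. arXiv:2302.02571.

## Appendix A: Proofs of Theorems

Both appendices use the Jackson kernel
$$F_b(\phi)=\Big(\frac{\sin b\phi}{b\sin\phi}\Big)^8 .$$
It is a cosine polynomial in $2\phi$ of degree $4(b-1)$, with $F_b(0)=1$. From $2|\phi|/\pi\le|\sin\phi|\le|\phi|$ on $[-\pi/2,\pi/2]$, we get
$$F_b(\phi)\le c(1+b|\phi|)^{-8}\quad(|\phi|\le\pi/2),\qquad F_b(\phi)\ge1/c\quad(|\phi|\le\pi/(2b)).\tag{3}$$

### A.1 Proof of Theorem 1

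By (2) and $T\le d^T$, it suffices to prove $\mathbb E|\hat V-V|\le d^{cT}\sqrt{CS/(n\log S)}$. Note that $C\ge1$.

If $m<C\sqrt S$, then $n\le20TC\sqrt S$. Hence $CS/(n\log S)\ge1/(20T)$, and the bound is trivial. Assume therefore that $m\ge C\sqrt S$.

The total size of the folds has mean and variance at most $4Tm\le0.4n$. By Chebyshev's inequality, the data run out with probability at most $2/n$. At this additive price, we may assume an unlimited supply of trajectories. The samples of distinct cells and levels are then independent Poisson samples.

Let $J\ge1$, and write $X=Y_{1,J}(s)-Y_{1,0}(s)$ in the virtual field. By Lemma 3, each term of the second sum in $\hat V$ has conditional mean $\mathbf E\big[[X]_\tau\mid\mathcal F\big]$ and absolute value at most $\tau S^{1/100}$. Thus $\mathbb E|\hat V-V|$ is at most the sum of five terms.

1. Replacing the first sum by $P_IY_{1,0}$ costs at most $m^{-1/2}$.
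2. Replacing the runs by independent ones costs at most $c\tau S^{1/100-1/4}$, by Lemma 5.
3. Replacing their average by its conditional mean costs at most $\tau S^{1/100}G^{-1/2}\le\tau S^{-1/25}$.
4. Removing the clipping at $\tau$ costs at most $\mathbf EX^2/\tau\le d^{cT}2^J\Delta^2/\tau$, by Lemma 4.
5. The remainder is at most $\mathbf E|Y_{1,J}(s)-V_1(s)|\le d^{cT}2^{-5J}\Delta$, by Lemma 4.

Since $\tau=2^{6J}\Delta$ and $2^{10J}\le\log S$, every term is at most $d^{cT}2^{-5J}\Delta$. For $J=0$, only the first and last terms occur, and they obey the same bound.

In both cases, $1024^{J+1}d^{c_0T}>\log S$ and $m\ge n/(20T)$. This proves the bound in expectation.

By Markov's inequality, the estimate from each part is within four times its mean error bound with probability at least $3/4$. Hoeffding's inequality then gives the claim for the median. If there are more parts than trajectories, that claim is trivial. ∎

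### A.2 Proof of Theorem 2

All $o(\cdot)$ terms refer to $S\to\infty$ and are uniform in the other parameters.

**Step 1: The game.** There are a start state, an absorbing state, and $S'=S-2$ contexts. Let $q$ be a distribution on $\{1,\dots,S'\}\times\{+,-\}$, and let $A=|\mathcal A_1|$.

At the start, action 1 of player 1 leads to a context drawn from the marginal of $q$. In context $s$, action 1 pays $\pm R_{\max}$ according to $q(\cdot|s)$. All other rewards are zero, and all other transitions lead to the absorbing state. The actions of player 2 have no effect.

Let $\pi_2^e=\pi_2^b$ be uniform, and let $\pi_1^e$ always play action 2. Let $\pi_1^b$ be uniform except at the start, where it gives probability $A/C$ to action 1 and splits the rest evenly. The occupancy ratios are at most $\max(C,2d)=C$, so Assumption 1 holds. Moreover,
$$v^{\exp}(\pi^e)=\gamma R_{\max}\sum_s\big(q(s,+)-q(s,-)\big)_+ .$$

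The data can be generated from $\mathrm{Bin}(n,A/C)$ i.i.d. draws of $q$. Suppose instead that we observe independent Poisson counts with means $\nu(s,\pm)$, whose total is $H\ge2\lambda S'$, and let $q=\nu/H$. If $\lambda S'\ge100nd/C$ and $\lambda S'\to\infty$, these counts supply enough draws except with probability $0.01+o(1)$.

It therefore suffices to find two priors on $\nu$ with the following properties. The laws of the counts are at total variation distance $o(1)$, and the exploitabilities lie, with probability $1-o(1)$, in two sets at distance at least $D$. The usual two-point testing argument then gives risk at least $D/c$.

**Step 2: Moment-matching priors.** Put
$$k=\lceil4\log_2S\rceil,\quad \lambda=\max\Big\{\frac{100nd}{CS'},\frac1k\Big\},\quad M=\frac{\max(k,\sqrt{\lambda k})}{10},\quad i_0=\min\big(k,\lceil\sqrt{\lambda k}\,\rceil\big).$$
Checking the cases $\lambda\le k$ and $\lambda>k$ gives
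$$Mi_0^2/k^2\le\lambda,\qquad Mi_0/k^2\asymp\sqrt{\lambda/k},\qquad M^2/(\lambda+M)\le k/10 .\tag{4}$$
Let $\phi_i=i\pi/(10k)$ and $x_i=\lambda+M\sin^2\phi_i$. Consider the signed measure
$$\sum_{-5k<i-i_0\le5k}(-1)^iF_k(\phi_i-\phi_{i_0})\,\delta_{x_i}.$$
An alternating sum over these $10k$ equally spaced points annihilates every trigonometric polynomial in $2\phi$ of degree less than $5k$. So this measure annihilates polynomials in $x$ of degree at most $k$.

In particular, its even-index and odd-index parts have the same mass, which lies in $[1,c]$ by (3). Normalize them to probability measures $\mu_0$ and $\mu_1$. They share their first $k$ moments. By (3) and (4), their common mean is at most $\lambda+cMi_0^2/k^2\le c\lambda$.

Indices that give the same point $x_i$ have the same parity. Hence $x_{i_0}$ has mass at least $1/c$ under one prior and mass zero under the other. Let $\eta=x_{i_0}-x_{i_0-1}$. Since
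$$x_i-x_{i-1}=M\sin\frac{\pi}{10k}\,\sin\frac{(2i-1)\pi}{10k},$$
we have $\eta\asymp Mi_0/k^2\asymp\sqrt{\lambda/k}$ and $x_{i_0+1}-x_{i_0}\ge\eta$.

The hat function $(\eta-|x-x_{i_0}|)_+$ therefore vanishes at every other atom, and its integrals under the two priors differ by at least $\eta/c$. It is a combination, with coefficients $1,-2,1$, of the functions $(x-z)_+$ for $z=x_{i_0}-\eta,\ x_{i_0},\ x_{i_0}+\eta$. So one of these values $z\in[\lambda,c\lambda]$ satisfies
$$\Big|\int(x-z)_+\,d(\mu_0-\mu_1)\Big|\ge\eta/c.\tag{5}$$
Set $\nu(s,-)=z$, and draw $\nu(s,+)=X_s$ independently from $\mu_0$ or from $\mu_1$. Then $H\ge2\lambda S'$.

**Step 3: Indistinguishability.** Let $\Lambda=\lambda+M$, and let $L_x$ be the density of $\mathrm{Poi}(x)$ with respect to $\mathrm{Poi}(\Lambda)$. Then $\mathbb E_\Lambda L_xL_{x'}=\exp((x-\Lambda)(x'-\Lambda)/\Lambda)$. Expanding the exponential and using (4),
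$$\mathbb E_\Lambda\Big(\int L_x\,d(\mu_0-\mu_1)\Big)^2\le4\sum_{l>k}\frac{(k/10)^l}{l!}\le c2^{-k}\le cS^{-4}.$$
The total variation distance is thus at most $cS^{-2}$ for one context, and $o(1)$ for all contexts together.

**Step 4: Separation.** The exploitability divided by $\gamma R_{\max}$ is the ratio of the averages of $(X_s-z)_+$ and $X_s+z$. This ratio is at most 1. Both averages have standard deviation at most $M/\sqrt{S'}\le ck^2\eta/\sqrt{S'}=o(\eta)$.

The denominator has the same mean under both priors, and that mean lies in $[2\lambda,c\lambda]$. By (5) and Chebyshev's inequality, the ratio concentrates within $o(\eta/\lambda)$ of two values at distance at least $\eta/(c\lambda)\asymp(\lambda k)^{-1/2}$. Substituting $\lambda$ and $k$ proves the theorem. ∎

### A.3 Proof of Theorem 3

We use the game of Appendix A.2.

(a) Take $q$ uniform. All $Q$-functions vanish, and so does the exploitability. The cumulative and marginal density ratios agree on the transitions with nonzero reward. Hence both estimators equal
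$$\gamma\sum_{s}\Big(\frac Cn\sum_{i:\,s_{i,2}=s}r_{i,2}\Big)_+ ,$$
where $i$ indexes trajectories and $r$ is the original reward. Each expression in parentheses is an average of $n$ centered i.i.d. variables and has variance $CR_{\max}^2/(nS')$. The central limit theorem and uniform integrability give the stated limit.

(b) Let $\lambda=\max\{100nd/(CS'),1\}$ and $\beta=1/(30\sqrt\lambda)$. For $x\in\{\pm1\}^{S'}$, let $P_x$ be the law of Poisson counts with means $\nu(s,\pm)=\lambda(1\pm\beta x_s)$.

Draw a list $\mathcal Y$ of $\lceil e^{S'/50}\rceil$ independent uniform sign vectors. Let $\Pi_1$ contain $\pi_1^e$ and, for each $y\in\mathcal Y$, a deterministic policy that plays action 1 at the start and in exactly the contexts with $y_s=1$. Then
$$v_\Pi^{\exp}(\pi^e)=\frac{\gamma R_{\max}\beta}{2S'}\Big(\sum_sx_s+\max_{y\in\mathcal Y}\langle y,x\rangle\Big)_+ .$$

Compare $x$ uniform on $\mathcal Y$ with $x$ uniform on the cube, and call the two mixtures $P_{\mathcal Y}$ and $\bar P$. For a single context, convexity gives
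$$\int\frac{P_+^2}{(P_++P_-)/2}\le\int\frac{P_+^2}{P_-}=\exp\frac{8\lambda\beta^2}{1-\beta^2}\le e^{1/100}.$$
Since the members of $\mathcal Y$ are independent,
$$\mathbb E_{\mathcal Y}\,\chi^2(P_{\mathcal Y}\|\bar P)\le e^{S'/100}/|\mathcal Y|=o(1).$$

Under the first prior, $\max_y\langle y,x\rangle=S'$. Under the second, this maximum exceeds $S'/4$ with probability at most $|\mathcal Y|e^{-S'/32}=o(1)$. Under both, averaged over $\mathcal Y$, we have $|\sum_sx_s|\le S'/8$ with probability $1-o(1)$.

By Markov's inequality, some fixed $\mathcal Y$ has all these properties. The exploitabilities are then separated by $\gamma R_{\max}\beta/4$, and Step 1 of Appendix A.2 finishes the proof. ∎

## Appendix B: Proofs of Lemmas

### B.1 Proof of Lemma 1

By Bernstein's lemma, a polynomial of degree $D$ that is bounded by 1 on $[0,1]$ is bounded by $(3+\sqrt8)^D\le6^D$ on the complex unit circle. By Cauchy's estimate, its coefficients are at most $6^D$ in absolute value.

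(a) Write $x=\sin^2\phi$ with $\phi\in[0,\pi/2]$. Let $\bar F_b$ be the average of $F_b$ over a period, so that $\bar F_b\asymp1/b$ by (3). For each $\psi$, the function
$$\frac{F_b(\psi-\phi)+F_b(\psi+\phi)}{2\bar F_b}$$
is a cosine polynomial in $2\phi$. It is therefore a polynomial $\sum_{i<4b}\beta_i(\psi)x^i$ in $x$, and it is bounded by $cb$ on $[0,1]$.

Draw $\psi$ uniformly from $[0,\pi)$. Return $\hat x=\sin^2\psi$ with weight $\sum_i\beta_i(\psi)X_1\cdots X_i$. The weight is at most $e^{cb}$ in absolute value, and its mean given $\psi$ is the displayed function.

So under the virtual law, $\psi=\pm\phi+\Theta$ modulo $\pi$, where $\Theta$ has density proportional to $F_b$ on $[-\pi/2,\pi/2]$. We have $|\sqrt{\hat x}-\sqrt x|\le|\Theta|$, and (3) gives $\mathbb E\Theta^6\le cb^{-6}$.

(b) Let $U\in[0,1]$ have density proportional to the polynomial $f$ defined by $f(\sin^2\phi)=F_b(\phi)$. By (3), this density is at most $cb^2$ everywhere and at least $b^2/c$ on $[0,b^{-2}]$. Also, $\mathbb EU\le c/b^2$.

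Write the density as $\sum_{i=1}^{4b}\beta_i\,i(1-u)^{i-1}$. Then $|\beta_i|\le e^{cb}$, $\sum_i\beta_i=1$, and
$$\sum_i\beta_i(1-x)^i=\Pr(U\ge x).\tag{6}$$
Draw $I$ uniformly from $\{1,\dots,4b\}$ and take the weight $4b\beta_I$. Return the first of $X_1,\dots,X_I$ that is not $\bot$, or $\bot$ if there is none. By (6), the virtual law has the stated form with $h=\Pr(U\le x)\ge\min(1,b^2x)/c$.

(c) We treat the positive and negative parts separately, so assume $X\ge0$. Let $\sigma^2=\mathbb EX^2$. Draw $I$ and its weight as in (b), with parameter $b^2$, and let $M=\max_{i\le I}X_i$.

By (6), the virtual law of $M$ is the law of $\min\{y\ge0:\Pr(X>y)\le U\}$. For uniform $U$, this variable has the law of $X$. Therefore
$$\mathbb E^*M^2\le cb^4\sigma^2,\qquad \mathbb E^*\Pr(X>M\mid M)\le\mathbb EU\le cb^{-4}.$$

Apply $\mathrm{Est}_{b^3}$ to fresh copies of $\min(X,M)/M$ and multiply the result by $M$. If $M=0$, return $0$. Given $M$, the squared truncation bias is at most $\sigma^2\Pr(X>M\mid M)$, by the Cauchy–Schwarz inequality. By (a), the mean squared estimation error is at most $c(M\sigma b^{-6}+M^2b^{-12})$. Both quantities have virtual mean at most $c\sigma^2b^{-4}$.

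(d) Let $k=\lfloor N/(8b)\rfloor\ge1$. Let $\tilde\mu$ be the average of $4bk$ samples, and put $z=\mathbb EX-\tilde\mu$. Then $\mathbb Ez^4\le c/(bk)^2$. From each of $4b$ further blocks of $k$ samples, form
$$\frac12+\frac14\,\mathrm{Im}\prod_{l=1}^k\Big(1+\mathrm i\,\frac{X_l-\tilde\mu}{\sqrt k}\Big).$$
The product has modulus at most $\sqrt e$, so this variable lies in $[0,1]$. Given $\tilde\mu$, its mean is
$$\Gamma(z)=\frac12+\frac14\,\mathrm{Im}\,(1+\mathrm iz/\sqrt k)^k .$$
On the interval $\mathcal I=[-k^{-1/2},k^{-1/2}]$,
$$\Gamma'(z)=\frac{\sqrt k}4\,\mathrm{Re}\,(1+\mathrm iz/\sqrt k)^{k-1}\ge\frac{\sqrt k}{4}\cos1 .$$

Apply $\mathrm{Est}_b$ to the block variables to obtain $\hat x$. Return $\tilde\mu+\hat z$, where $\hat z\in\mathcal I$ minimizes $|\Gamma(\hat z)-\hat x|$.

If $z\in\mathcal I$, then $|\hat z-z|\le c|\hat x-\Gamma(z)|/\sqrt k$, whose virtual mean square is at most $c/(kb^2)$. Otherwise $|\hat z-z|\le2|z|$, and $\mathbb E[z^2;z\notin\mathcal I]\le k\,\mathbb Ez^4\le c/(kb^2)$. Finally, $kb^2\ge bN/16$. ∎

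### B.2 Proof of Lemma 2

**Step 1: Increments.** Suppose that we have i.i.d. items with law $hP+(1-h)\delta_\bot$, and let all functions vanish at $\bot$. For $0\le\ell\le j$, let $I_\ell$ be the sum over $0\le k<\ell$ of the outputs of $\mathrm{Mean}_{8^k}$, applied on fresh items to $y_{j-k}(s')-y_{j-k-1}(s')$. The $k$-th term uses at most $c512^k$ items and has cost at most $c512^k$. By Lemma 1(c) and telescoping,
$$\|I_\ell-hP(y_j-y_{j-\ell})\|_2^*\le c\Sigma.\tag{7}$$

Split the sample at random into two independent $\mathrm{Poi}(\lambda/2)$ halves. Let $N$ be the size of the first half, and let $c_1,c_2$ be large even integers.

**Step 2: The case $N\ge c_1\alpha$.** Use the first $c_1\alpha/2$ draws of the first half to compute $I_j$, with $h=1$. Their next states form $\mathcal L$. Apply $\mathrm{Sharp}_\alpha$ to $r+y_0(s')$ on the remaining draws of that half, of which there are at least $N/2$. Return the sum of the two outputs. Given $N$, the virtual mean squared error is at most $c/(\alpha N)+c\Sigma^2$.

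**Step 3: The case $N<c_1\alpha$.** Split the second half at random into $c_2\alpha$ batches. Each batch gives one item, namely its first draw, or $\bot$ if it is empty. The next states of these items form $\mathcal L$. The items are i.i.d. with law $xP+(1-x)\delta_\bot$, where
$$x=1-e^{-\lambda/(2c_2\alpha)},\qquad 1/x\le1+2c_2\alpha/\lambda .$$

Apply $\mathrm{Est}_\alpha$ to the success indicators of $4\alpha$ items to obtain $\hat x$. Set
$$\rho=\max(\sqrt{\hat x},1/\alpha),\quad K=\lceil1/\rho\rceil,\quad D=\lceil\alpha\rho\rceil,\quad \ell=\min(j,\lceil\log_{512}D\rceil).$$
Applying $\mathrm{Amp}_K$ to disjoint groups of fresh items produces amplified items. They are virtually i.i.d., with success probability $h\ge\min(1,K^2x)/c$. From disjoint sets of them, compute:

- the sum $I_\ell$;
- the output $\hat A$ of $\mathrm{Est}_D$ on $r+y_{j-\ell}(s')$;
- the output $\hat h$ of $\mathrm{Est}_D$ on the success indicator.

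This takes at most $cD$ amplified items. Since $KD\le4\alpha$, the batches suffice when $c_2$ is large, and the total cost is at most $c\alpha$. If $\ell<j$, then $D\le512^\ell$, so $\hat A$ respects the read bound in (i). Properties (i) and (ii) now hold in both cases.

Let $B=\hat A+I_\ell$ and $Q=P(r+y_j)\in[0,1]$. Return a minimizer $\hat Q\in[0,1]$ of $|\hat h\hat Q-B|$. Then
$$h|\hat Q-Q|\le|h-\hat h|+2|B-\hat hQ|\le3|h-\hat h|+2|B-hQ| .$$
By Lemma 1(a) and (7), the virtual root mean squared error given $\hat x$ is at most $c(1/D+\Sigma)/h$.

Suppose that $x\ge\alpha^{-2}$, and let $Z=1+\alpha|\sqrt{\hat x}-\sqrt x|$. Both $\rho$ and $\sqrt x$ are at least $1/\alpha$, and they differ by at most $(Z-1)/\alpha$. So their ratio lies in $[1/Z,Z]$. Consequently,
$$1/h\le cZ^2,\qquad 1/D\le Z/(\alpha\sqrt x).$$
Since $\mathbb E^*Z^6\le c$, we obtain
$$\mathbb E^*(\hat Q-Q)^2\le\frac c{\alpha^2x}+c\Sigma^2\le\frac c{\alpha^2}+\frac c{\alpha\lambda}+c\Sigma^2 .$$
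If $x<\alpha^{-2}$, the same bound holds because $|\hat Q-Q|\le1$.

**Step 4: Averaging over $N$.** We have $\mathbb E[1/(N+1)]\le2/\lambda$. Hence
$$\mathbb E[N^{-1};N\ge c_1\alpha]\le4/\lambda,\qquad \Pr(N<c_1\alpha)\le2c_1\alpha/\lambda .$$
Combining Steps 2 and 3 gives (iii). ∎

### B.3 Proof of Lemma 3

For a node $v$, let $\xi_v$ consist of the transitions available to it in this run and its internal randomness. Given $\mathcal F$, the $\xi_v$ are independent. By Lemma 2, the procedure at $v$ is proper for every admissible array of next-step values. Clipping keeps all arrays admissible.

Imagine evaluating every node, backward in $t$, and let $W_v$ be the weight of the procedure at $v$ itself. The root gets the same value $Y^g$ as in the run. Under the weight $\prod_vW_v$, the composition rule shows that the values have the law of the virtual field.

Fix a set $U$ of nodes, and let $E_U$ be the event that the run evaluates exactly these nodes. The run inspects $\xi_v$ only when it evaluates $v$. Thus, for bounded $f$, the variable
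$$\mathbf 1_{E_U}\,f(Y^g)\prod_{v\in U}W_v$$
is a function of $(\xi_v)_{v\in U}$.

Multiply it by $\prod_{v\notin U}W_v$, and integrate out the $\xi_v$ with $v\notin U$ in order of increasing step. When the turn of $v$ comes, $W_v$ is the only remaining factor that depends on $\xi_v$. Its conditional mean is 1, by properness. The extra factors therefore do not change the expectation. Summing over $U$ proves the first claim.

Let $L_t(j)$ bound the cost of evaluating a node at step $t$ and level $j$, including all recursive evaluations. Then $L_{T+1}=0$, and Lemma 2(i) gives
$$L_t(j)\le cd\Big(1024^j+\sum_{k<j}512^kL_{t+1}(j-k)\Big).$$
If $L_{t+1}(i)\le\beta\,1024^i$ for all $i$, it follows that $L_t(j)\le cd(1+2\beta)1024^j$. By induction, $L_1(J)\le d^{cT}1024^J$, with $c$ independent of $c_0$. For large $c_0$, this is at most $(\log S)/100$. ∎

### B.4 Proof of Lemma 4

**Step 1: Path weights.** For $u=(t,s,a)$, define
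$$\omega_1=P_I,\qquad \omega(u)=\omega_t(s)w(u),\qquad \omega_{t+1}(s')=\sum_{u\text{ at step }t}\omega(u)P_u(s').$$
For each $t$, $s$ and $e\in\mathcal A_1$, choose $\sigma^e_{t,s}\in\Pi_{1,t}(s)$ maximizing the probability of action $e$. Then
$$w(t,s,a)\le\sum_{e\in\mathcal A_1}\sigma^e_{t,s}(a^1)\,\pi^e_{2,t}(a^2|s).$$
Expanding over the steps bounds $\omega$ by a sum of the occupancy distributions of at most $d^T$ profiles $(\pi_1,\pi_2^e)$. Each of these $\pi_1$ belongs to $\Pi_1$, by Assumption 2. Hence
$$\omega(u)\le d^TCp(u),\qquad\sum_u\omega(u)\le Td^T.\tag{8}$$
Cells with $\omega(u)=0$ are omitted from all sums below.

**Step 2: Recursion.** Condition on $\mathcal D'$, and let $\mathbf E'$ average over the level-0 folds and the virtual field. Let $\lambda_u=mp(u)/G$ if $u$ is frequent, and $\lambda_u=mp(u)$ otherwise. Put $\epsilon_j^2=2^{J-11j}$ and
$$\mathcal E_t=\max_{0\le j\le J}\epsilon_j^{-2}\sum_s\omega_t(s)\,\mathbf E'(Y_{t,j}(s)-V_t(s))^2,\qquad \mathcal N_t=\sum_{u\text{ at step }t}\frac{\omega(u)}{\lambda_u}.$$

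At level $j\ge1$, the sample of cell $u$ has mean size $2^{j-J}\lambda_u$. Condition on $\mathcal F$ and the values at step $t+1$, apply Lemma 2(iii), and use the triangle inequality. Clipping does not increase the distance to $Q(u)$. For each cell to which Lemma 2 is applied, we get
$$\mathbf E'(\hat Q_j(u)-Q(u))^2\le\frac{c\epsilon_j^2}{\lambda_u}+c\,\mathbf E'\Big(\sum_{k=0}^j64^{-k}\|Y_{t+1,j-k}-V_{t+1}\|_{P_u}\Big)^2.\tag{9}$$

Inequality (9) also holds for $j=0$ and every cell. Indeed, $Y_{t+1,0}$ is independent of $\mathcal D_{t,0}$. If the cell has $N$ transitions there, the average has mean squared error at most $\mathbb E[1/\max(N,1)]\le2^{J+1}/\lambda_u$ around $P_u(r+Y_{t+1,0})$.

Multiply (9) by $\omega(u)$ and sum over the cells at step $t$. Since $\epsilon_{j-k}=2^{11k/2}\epsilon_j$, Minkowski's inequality bounds the result by
$$c\epsilon_j^2\mathcal N_t+c\Big(\sum_{k=0}^j64^{-k}\epsilon_{j-k}\Big)^2\mathcal E_{t+1}\le c\epsilon_j^2(\mathcal N_t+\mathcal E_{t+1}).$$

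Next,
$$(\Phi_{t,s}(q)-\Phi_{t,s}(q'))^2\le d\sum_aw(t,s,a)^2(q_a-q'_a)^2 .$$
For cells estimated at level $j$, use $w^2\le w$. For cells that fall back on $\hat Q_0$, use $w^2\le2^{-11J}w$ and $2^{-11J}\epsilon_0^2\le\epsilon_j^2$. This gives $\mathcal E_t\le cd(\mathcal N_t+\mathcal E_{t+1})$. Since $\mathcal E_{T+1}=0$, we conclude that $\mathcal E_1\le d^{cT}\sum_t\mathcal N_t$.

**Step 3: Averaging over $\mathcal D'$.** By Markov's inequality, $u$ is frequent with probability at most $mp(u)/\theta$. Thus
$$\mathbb E\frac1{\lambda_u}\le\frac1{mp(u)}+\frac G\theta\le\frac1{mp(u)}+2\Delta^2 .$$
There are $TSd$ cells, so (8) yields $\mathbb E\sum_t\mathcal N_t\le3Td^{T+1}\Delta^2$. ∎

### B.5 Proof of Lemma 5

Consider an ideal experiment in which each run has its own independent copy of the data of every infrequent cell at levels $j\ge1$. The data of frequent cells are already independent across runs, by Poisson thinning. So the ideal runs are i.i.d. given $\mathcal F$.

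Say that a run *opens* a cell when it applies Lemma 2 to that cell at some level. In both experiments, reveal the data of a cell only when it is opened. The experiments can then be coupled to agree until a run opens an infrequent cell that an earlier run has opened. We bound the probability of this event in the ideal experiment.

A run opens $u$ at step $t$ only if there is a chain of cells $u_1,\dots,u_t=u$ with three properties:

- the state of $u_1$ is the initial state of the run;
- $w(u_l)\ge2^{-11J}$ for every $l$;
- the state of $u_{l+1}$ lies in the set $\mathcal L$ of $u_l$ at some level.

The sets $\mathcal L$ at different steps are independent. By Lemma 2(ii) and a union bound over levels and chains,
$$\Pr(\text{the run opens }u\mid\mathcal F)\le(c\,2^{10J}2^{11J})^T\omega(u)\le(\log S)^{3T}\omega(u),$$
provided that $c_0$ is large.

Let $N\sim\mathrm{Poi}(mp(u))$ be the count of $u$ in $\mathcal D'$. Since $\theta\ge1$,
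$$\Pr(N<\theta)\le(\theta+1)\,\mathbb E\frac1{N+1}\le\frac{2}{C\sqrt S\,p(u)}.$$
By (8), the probability that two runs open the same infrequent cell is therefore at most
$$G^2(\log S)^{6T}\sum_u\frac{2\,\omega(u)^2}{C\sqrt S\,p(u)}\le8Td^{2T}(\log S)^{6T}S^{-3/10}.$$
Because $J\ge1$, we have $d^{2T}\le\log S$ and hence $T\le\log\log S$. The right side is thus at most $cS^{-1/4}$. ∎
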